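\documentclass[format=acmsmall,review=false,nonacm]{acmart}
\usepackage{booktabs}
\usepackage{mathtools}
\setcitestyle{numbers,sort&compress}
\newtheorem{remark}{Remark}
\newcommand{\arr}{\mathrm{in}}
\newcommand{\dep}{\mathrm{out}}
\newcommand{\profile}{\mathbf{s}}

\title[An Amortized Entropy Argument for Schelling Games]{An Amortized Entropy Argument for Schelling Games: Approximate Convergence on Sparse and Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a jump Schelling game, players of different types occupy the nodes of a graph and move to empty nodes to change the share of their own type in their neighborhood. On disjoint unions of cliques, a recently discovered entropy potential shows that improving moves always converge. This fails once neighborhoods overlap: with location restrictions, pure Nash equilibria can be missing even on forests.

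We show that on sparse and on geometric graphs the overlap costs only a constant factor. Our players count themselves as part of their neighborhood, and either all of them maximize their own-type share or all of them maximize its inverse. The number of types, the location restrictions, and the degrees are arbitrary. If the graph has an orientation with out-degree at most $k$, then moves that improve the utility by a factor of more than $3k+1$ cannot cycle. If the graph has no induced star with $r+1$ leaves, the same holds for the factor $e^2(r+1)^2$. With any constant slack in the factor, $n$ players stop after $O(n\log n)$ moves, in whatever order they move. Hence, $4$-approximate equilibria exist on forests, $10$-approximate equilibria on planar graphs, and $O(1)$-approximate equilibria on unit disk graphs of any density. For convergence, the orders $k$ and $r^2$ are both optimal. Moreover, a graph class that has bounded clique number and is closed under disjoint union guarantees convergence at some constant factor if and only if it has bounded degeneracy.
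\end{abstract}

\begin{document}
\maketitle

\section{Introduction}\label{sec:intro}

Schelling's model of residential segregation~\cite{Schelling1971} is a dynamic process. Residents compare the composition of their neighborhood with the composition elsewhere, and they relocate if they find a better place. Its game-theoretic version, the \emph{jump Schelling game}~\cite{ChauhanLM2018,AgarwalEGISV2021}, is played on a graph whose nodes are the houses. The basic question is whether the relocations come to an end. The usual way to prove that they do is a potential function~\cite{MondererS1996}.

The difficulty is that the utilities are fractions. A player may leave ten same-type neighbors among a thousand to join two among three, so counting monochromatic edges does not work. Alimi \emph{et al.}~\cite{Alimi2026} recently overcame this difficulty for \emph{type-composition games}, where the players select actions and see exactly those who select the same action. They take logarithms. The logarithm of a fraction is a difference of two terms, each of which is the increment of a log-factorial, and the resulting potential is an entropy. In the language of Schelling games, this settles the case where the graph is a disjoint union of cliques.

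Residential neighborhoods, however, overlap. Then the log-factorials no longer fit together, and pure Nash equilibria (PNE) need not exist. The best one can hope for is \emph{approximate} convergence: the process should stop if players relocate only when their utility grows by more than some factor $\alpha$. On a graph with maximum degree $\Delta$, the factor $\Delta+1$ works trivially. The question is whether a factor that is independent of the degrees and of the number of types suffices.

We answer this question positively for two broad families: sparse graphs, such as trees and planar graphs, and graphs without large induced stars, such as grids with neighborhoods of any radius. For both families, we determine the optimal factor up to a constant. The proof keeps the logarithms of the entropy potential but gives up the requirement that they cancel move by move. Instead, we compare what a player sees when arriving at a node with what it sees when leaving, and we bound the discrepancy on average over the whole process.

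\subsection{Related Work}

Schelling games were introduced by Chauhan \emph{et al.}~\cite{ChauhanLM2018}. Echzell \emph{et al.}~\cite{Echzell2019} showed that, for threshold utilities, improving jumps can cycle even on regular graphs unless the threshold is very small. Agarwal \emph{et al.}~\cite{AgarwalEGISV2021} proved that jump equilibria exist on stars and on graphs of maximum degree two, but not on all trees, and Kreisel \emph{et al.}~\cite{KreiselBFN2024} proved that deciding their existence is NP-hard. For swaps instead of jumps, the influence of the topology was studied by Bil\`o \emph{et al.}~\cite{BiloBLM2022b}. In these papers, players do not count themselves. Kanellopoulos \emph{et al.}~\cite{KanellopoulosKV2021} include the player in the denominator. We include it in both numerator and denominator, as do the papers on single-peaked Schelling games~\cite{BiloBLM2022a,FriedrichLMS2023} and on type-composition games. We know of no earlier degree-independent convergence guarantee for jumps on planar or on geometric graphs.

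The work closest to ours is that of Alimi \emph{et al.}~\cite{Alimi2026}. It contains the \emph{bakers and millers game}~\cite{AzizBBHOP2019,KrogmannLS2025} and \emph{resource selection with homophilic agents}~\cite{GadeaHarderKLS2023} as special cases, and it bounds the number of exact improving moves by $O(n^3\log q)$ for $q$ types. Passing to logarithms and treating numerator and denominator separately is their idea.

Approximate potentials are a standard tool for games without exact ones~\cite{ChenR2009}. For utilities that are averages, Mosenzon and Vakilian~\cite{MosenzonV2024} use one to analyze local search in metric clustering, with a logarithmic factor. Our analysis is amortized in the sense of Tarjan~\cite{Tarjan1985}. Charging along an orientation of small out-degree is familiar from dynamic graph algorithms~\cite{BrodalF1999}. For dense graphs, we use the Motzkin--Straus theorem~\cite{MotzkinS1965} instead.

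\subsection{Our Contribution}

We study type-composition games on graphs, with any number of types and arbitrary location restrictions. The players count themselves, and either all maximize their own-type share or all maximize its inverse.

Our main result (Theorem~\ref{thm:main}) is that moves improving by a factor of more than $\beta$ always terminate, where $\beta$ is given in Table~\ref{tab:results}. With any constant slack in the factor, they terminate after $O(n\log n)$ moves. The theorem also covers unions of a graph without large induced stars and a sparse graph, for example a geometric graph with some long-range links.

\begin{table}[h]
\caption{Factors at which improving moves are guaranteed to converge. The lower bounds are attained by some graph of the respective class.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Graph class & Sufficient factor $\beta$ & Lower bound\\
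\midrule
Orientation with out-degree at most $k$ & $3k+1$ & $(k+1)/2$\\
\quad forests & $4$ & \\
\quad planar graphs & $10$ & \\
No induced star with $r+1$ leaves & $e^2(r+1)^2$ & $(r-8)^2/192$ for $r\ge 13$\\
\quad grids, square neighborhoods of any radius & $25e^2$ & \\
\quad unit disk graphs & $36e^2$ & \\
\bottomrule
\end{tabular}
\end{table}

We then show that both factors have the right order (Theorem~\ref{thm:lower}). We also show that \emph{every} dense induced bipartite subgraph is an obstruction. Among graph classes that have bounded clique number and are closed under disjoint union, this identifies exactly those on which a constant factor suffices (Corollary~\ref{cor:dichotomy}). These lower bounds concern convergence rather than existence, and they use many types.

Finally, we apply the results to the usual variants of jump Schelling games and to a variant of fractional hedonic games with restricted locations.

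\section{Type-Composition Games on Graphs}\label{sec:model}

\paragraph{Players and Types.}
There are $n$ players, and player $i$ has a \emph{type} $t(i)$. The game is played on a finite simple graph $G=(V,E)$. We write $N[v]$ for the set consisting of the node $v$ and its neighbors.

\paragraph{Actions and Strategies.}
Player $i$ has a set $A_i\subseteq V$ of feasible nodes. A \emph{profile} $\profile=(s_1,\dots,s_n)$ places the players on distinct nodes with $s_i\in A_i$. We assume that a profile exists. In a \emph{move}, one player jumps to an empty feasible node.

\paragraph{Utilities.}
Let $n_i(\profile)$ be the number of players in $N[s_i]$, and let $f_i(\profile)$ be the number of those that have type $t(i)$. Both numbers include $i$. The \emph{share} of player $i$ is
\[
    \sigma_i(\profile)=\frac{f_i(\profile)}{n_i(\profile)}\in\left[\frac1n,1\right].
\]
In a \emph{homophilic} game, every player has utility $\sigma_i$. In a \emph{heterophilic} game, every player has utility $1/\sigma_i$. The games of~\cite{Alimi2026}, with their type-balance $u_i'=1/\sigma_i$, are obtained by replacing each action with a clique of $n$ nodes.

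\subsection{Approximate Equilibria and Convergence}

For $\alpha\ge1$, a move is \emph{$\alpha$-improving} if it multiplies the utility of the moving player by more than $\alpha$. An \emph{$\alpha$-PNE} is a profile without $\alpha$-improving moves. The \emph{convergence threshold} $\alpha^*(G)$ is the infimum of all $\alpha\ge 1$ such that, in every game on $G$, every sequence of $\alpha$-improving moves is finite.

Reversing a sequence of $\alpha$-improving moves of a homophilic game gives such a sequence for the heterophilic game, and vice versa. It therefore suffices to prove statements about sequences of moves for homophilic games.

Approximation cannot be avoided, as the following example shows.

\begin{proposition}\label{prop:forest}
There is a homophilic game with two types on a forest that has no $1$-PNE.
\end{proposition}
\begin{proof}
Players $1$ and $2$ are red, player $3$ is blue, and $A_i=\{v_i,w_i\}$. The only edges among these six nodes form the path $v_3,v_2,v_1,w_3$. We attach leaves, each occupied by a player with no other feasible node. We choose them so that, ignoring the other two mobile players, the pair $(f_i,n_i)$ equals $(1,1)$ at $v_1$ and $v_3$, $(3,4)$ at $w_1$ and $w_3$, $(1,3)$ at $v_2$, and $(3,8)$ at $w_2$.

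At $v_1$, player $1$ has share $1$ if player $3$ is at $v_3$, and at most $2/3$ otherwise. Its alternative is $3/4$. At $v_2$, player $2$ has share at least $2/5$ if player $1$ is at $v_1$, and at most $1/3$ otherwise. Its alternative is $3/8$. At $v_3$, player $3$ has share $1/2$ if player $2$ is at $v_2$, and $1$ otherwise. Its alternative is $3/5$ or $3/4$. In a PNE, we would thus have
$s_3=v_3\Leftrightarrow s_1=v_1\Leftrightarrow s_2=v_2\Leftrightarrow s_3=w_3$, which is impossible.
\end{proof}

\subsection{Topologies}

A graph is \emph{$k$-orientable} if its edges can be oriented so that every node has at most $k$ out-neighbors. The \emph{degeneracy} of a graph is the largest minimum degree of a subgraph. A graph of degeneracy $k$ is $k$-orientable.

A graph has \emph{local independence at most $r$} if no node has $r+1$ pairwise non-adjacent neighbors. Such graphs can be arbitrarily dense. Disjoint unions of cliques are the case $r=1$.

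For integers $r\ge1$ and $k\ge0$, we call $G$ an \emph{$(r,k)$-graph} if $E=E_1\cup E_2$, where $(V,E_1)$ has local independence at most $r$ and $(V,E_2)$ is $k$-orientable.

\section{The Amortized Entropy Argument}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $\beta=3k+1$ if $G$ is $k$-orientable, or let $\beta=e^2(r+2k+1)^2$ if $G$ is an $(r,k)$-graph. The following holds in every homophilic and every heterophilic game on $G$.
\begin{enumerate}
\item[(i)] Every sequence of $\beta$-improving moves is finite. In particular, a $\beta$-PNE exists.
\item[(ii)] For $0<\varepsilon\le1$, every sequence of $(1+\varepsilon)\beta$-improving moves has at most $\frac{2}{\varepsilon}\,n\log_2 n$ moves.
\end{enumerate}
\end{theorem}

We first reduce the theorem to an inequality that involves no strategic behavior. Then we prove this inequality for the two families.

\subsection{Histories}

A \emph{history} on $G$ is a finite sequence of events that starts and ends with all nodes empty. Each event is the \emph{arrival} of a typed token at an empty node or the \emph{departure} of a token. The lifetime of one token is a \emph{stay}. We write $X$ for the set of stays and $v_x$ for the node of the stay $x$. Stays that are present at the same time have distinct nodes.

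Let $n^\arr(x)$ be the number of stays present in $N[v_x]$ just after $x$ arrives, and let $n^\dep(x)$ be this number just before $x$ departs. Both numbers include $x$. Define $f^\arr(x)$ and $f^\dep(x)$ in the same way, counting only stays of the type of $x$. Let $\sigma^\arr=f^\arr/n^\arr$ and $\sigma^\dep=f^\dep/n^\dep$.

\begin{lemma}\label{lem:reduction}
Let $\beta\ge 1$, and suppose that every history on $G$ satisfies
\begin{equation}\label{eq:amortized}
    \sum_{x\in X}\ln\frac{\sigma^\arr(x)}{\sigma^\dep(x)}\le |X|\ln\beta .
\end{equation}
Then statements (i) and (ii) of Theorem~\ref{thm:main} hold for this $\beta$.
\end{lemma}
\begin{proof}
Consider $T$ consecutive moves, each multiplying the share of the moving player by at least $\alpha>\beta$. We turn them into a history. First, the players arrive one by one at their initial nodes. Then each move becomes a departure followed by an arrival. Finally, the players depart one by one. There are $T+n$ stays.

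A move that ends the stay $x$ and begins the stay $x'$ multiplies the share by $\sigma^\arr(x')/\sigma^\dep(x)$. Every stay is begun by a move, except for the $n$ initial ones, and every stay is ended by a move, except for the $n$ final ones. As all shares lie in $[1/n,1]$,
\[
    T\ln\alpha\le\sum_{x\in X}\ln\frac{\sigma^\arr(x)}{\sigma^\dep(x)}
    -\sum_{x\text{ initial}}\ln\sigma^\arr(x)+\sum_{x\text{ final}}\ln\sigma^\dep(x)
    \le (T+n)\ln\beta+n\ln n .
\]
Hence,
\begin{equation}\label{eq:length}
    T\le\frac{n\ln(\beta n)}{\ln(\alpha/\beta)} .
\end{equation}

An infinite sequence of $\beta$-improving moves would contain a cycle. The smallest factor on this cycle is some $\alpha>\beta$, and repeating the cycle contradicts~\eqref{eq:length}. This proves (i). For (ii), we may assume $\beta<n$, since otherwise no move is $\beta$-improving. Now apply~\eqref{eq:length} with $\alpha=(1+\varepsilon)\beta$ and use $\ln(1+\varepsilon)\ge\varepsilon\ln2$.
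\end{proof}

\begin{remark}[The entropy potential]\label{rem:entropy}
Suppose that $G$ is a clique that currently holds $m$ tokens. The quantity $\ln m!$ grows by $\ln n^\arr(x)$ when $x$ arrives and drops by $\ln n^\dep(x)$ when $x$ departs. Thus $\sum_x\ln n^\arr(x)=\sum_x\ln n^\dep(x)$, and likewise for $f$. So on disjoint unions of cliques, \eqref{eq:amortized} holds with equality for $\beta=1$. This is the log-multinomial potential of~\cite{Alimi2026}. The lemmas below are approximate versions of this identity.
\end{remark}

\subsection{Sparse Graphs}

A player's share can only drop if same-type neighbors leave or other-type neighbors arrive. In a sparse graph, few such changes occur per stay on average.

\begin{lemma}\label{lem:sparse}
If $G$ is $k$-orientable, then every history satisfies~\eqref{eq:amortized} with $\beta=3k+1$.
\end{lemma}
\begin{proof}
Fix a stay $x$, and consider only stays at nodes of $N[v_x]$. Let $a\ge1$ and $b\ge0$ be the numbers of same-type and other-type stays that are present during all of $x$, where $a$ includes $x$ itself. Let $\ell=\ell(x)$ be the number of same-type stays that are present when $x$ arrives and depart before $x$. Let $g=g(x)$ be the number of other-type stays that arrive after $x$ and are present when $x$ departs. Ignoring the remaining other-type stays can only increase $\sigma^\arr(x)$, and ignoring the remaining same-type stays can only decrease $\sigma^\dep(x)$. Therefore,
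\[
    \frac{\sigma^\arr(x)}{\sigma^\dep(x)}\le\frac{a+\ell}{a}\cdot\frac{a+b+g}{a+b+\ell}.
\]
If $g\le\ell$, the second factor is at most $1$. If $g>\ell$, it is at most $(a+g)/(a+\ell)$. In both cases,
\begin{equation}\label{eq:max}
    \frac{\sigma^\arr(x)}{\sigma^\dep(x)}\le 1+\max\{\ell(x),g(x)\}.
\end{equation}

Fix an orientation with out-degree at most $k$. The stays counted by $\ell(x)$ have distinct nodes, so at most $k$ of them are at out-neighbors of $v_x$. Let $\ell'(x)$ count the others. If a stay $y$ is counted by $\ell'(x)$, then $v_x$ is an out-neighbor of $v_y$, and $x$ is present when $y$ departs. For each $y$, this holds for at most $k$ stays $x$. Hence $\sum_x\ell'(x)\le k|X|$.

Similarly, let $g'(x)$ count the stays in $g(x)$ that are not at out-neighbors of $v_x$. Considering the moment at which $y$ arrives gives $\sum_x g'(x)\le k|X|$.

The right-hand side of~\eqref{eq:max} is at most $1+k+\ell'(x)+g'(x)$, so its average over $X$ is at most $3k+1$. The lemma follows from the concavity of the logarithm.
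\end{proof}

\subsection{Graphs with Bounded Local Independence}

In a dense graph, a single arrival affects many players, so we cannot charge the changes one by one. We treat numerator and denominator separately, using the following lemma. It does not involve types.

\begin{lemma}\label{lem:growth}
Every history on an $(r,k)$-graph satisfies
\[
    \left|\,\sum_{x\in X}\ln\frac{n^\dep(x)}{n^\arr(x)}\right|\le|X|\,\ln\bigl(e(r+2k+1)\bigr).
\]
\end{lemma}

The idea is as follows. Suppose that many stays begin with few neighbors and end with many. Then a typical newcomer is adjacent to many of these stays. By local independence, these stays are often adjacent to each other. But then they did not begin with few neighbors.

To make this precise, we use the Motzkin--Straus theorem~\cite{MotzkinS1965} in the following form. If a graph has no independent set with more than $R$ nodes, then all non-negative node weights $w$ satisfy
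\begin{equation}\label{eq:MS}
    \sum_{u}\sum_{u'\in N[u]}w_uw_{u'}\ge\frac1R\Bigl(\sum_u w_u\Bigr)^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Reversing time gives another history and exchanges $n^\arr$ and $n^\dep$. So it suffices to bound the sum from above. Let $m=|X|$ and $R=r+k$, and fix an orientation of $E_2$ with out-degree at most $k$.

For a node $w$, let $M(w)$ consist of its neighbors in $E_1$ and its out-neighbors in $E_2$. An independent set of $G$ has at most $R$ nodes in $M(w)$. Moreover, every node $v$ has at most $k$ neighbors $w$ with $v\notin M(w)$, because each such $w$ is an out-neighbor of $v$.

For a stay $x$, let $Y(x)$ be the set of stays $y$ that arrive after $x$, are present when $x$ departs, and satisfy $v_x\in M(v_y)$. Let
\[
    \delta(x)=|Y(x)|\qquad\text{and}\qquad \rho(x)=\frac{n^\arr(x)}{\delta(x)}\in(0,\infty].
\]
A stay counted by $n^\dep(x)$ is also counted by $n^\arr(x)$, or lies in $Y(x)$, or is one of at most $k$ exceptions. Thus $n^\dep(x)\le n^\arr(x)+\delta(x)+k$, and so
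\begin{equation}\label{eq:phi}
    \ln\frac{n^\dep(x)}{n^\arr(x)}\le\varphi(\rho(x)),\qquad\text{where }\ \varphi(\rho)=\ln\Bigl(k+1+\frac1\rho\Bigr).
\end{equation}

\paragraph{Few stays have small $\rho$.}
We claim that every set $S$ of stays with $\delta>0$ satisfies
\begin{equation}\label{eq:claim}
    \sum_{x\in S}\rho(x)\ge\frac{|S|^2}{2Rm}.
\end{equation}
Let every $x\in S$ distribute one unit of charge evenly over $Y(x)$. A stay $y$ then receives
\[
    c_y=\sum_{x\in S_y}\frac1{\delta(x)},\qquad\text{where }\ S_y=\{x\in S: y\in Y(x)\}.
\]
We have $\sum_y c_y=|S|$, so $\sum_y c_y^2\ge|S|^2/m$ by the Cauchy--Schwarz inequality.

Write $x'\preceq x$ if $x'$ is counted by $n^\arr(x)$. This includes $x'=x$. All stays of $S_y$ are present when $y$ arrives. Hence, they occupy distinct nodes of $M(v_y)$, and any two of them with equal or adjacent nodes satisfy $x'\preceq x$ or $x\preceq x'$. Applying~\eqref{eq:MS} to these nodes with the weights $1/\delta(x)$ gives
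\[
    \frac{c_y^2}{R}\le 2\sum_{\substack{x,x'\in S_y\\ x'\preceq x}}\frac1{\delta(x)\delta(x')}.
\]
We sum over $y$. A pair $x'\preceq x$ occurs only for $y\in Y(x')$, that is, at most $\delta(x')$ times. For each $x$, there are $n^\arr(x)$ stays $x'$ with $x'\preceq x$. Therefore,
\[
    \frac{|S|^2}{Rm}\le\sum_{y\in X}\frac{c_y^2}{R}\le2\sum_{x\in S}\frac{n^\arr(x)}{\delta(x)},
\]
which is~\eqref{eq:claim}.

\paragraph{Summing the logarithms.}
The rest is a standard majorization argument. Sort the values $\rho(x)$ as $\rho_1\le\dots\le\rho_m$, let $h$ be the number of finite ones, and set $\tau_j=(2j-1)/(2Rm)$. Since $\tau_1+\dots+\tau_j=j^2/(2Rm)$, inequality~\eqref{eq:claim} shows that
\[
    \sum_{i\le j}(\rho_i-\tau_i)\ge0\qquad\text{for all }j\le h.
\]
The function $\varphi$ is convex and decreasing. So for $j\le h$,
\[
    \varphi(\tau_j)-\varphi(\rho_j)\ge-\varphi'(\rho_j)\,(\rho_j-\tau_j).
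\]
The coefficients $-\varphi'(\rho_j)$ are non-negative and non-increasing in $j$. By summation by parts, the right-hand sides thus have a non-negative sum. For $j>h$, we have $\varphi(\rho_j)=\ln(k+1)\le\varphi(\tau_j)$. Together, $\sum_j\varphi(\rho_j)\le\sum_j\varphi(\tau_j)$.

Finally, $R\tau_j$ is the midpoint of the interval $[(j-1)/m,\,j/m]$, so convexity gives
\[
    \sum_{j=1}^m\varphi(\tau_j)\le m\int_0^1\ln\Bigl(k+1+\frac R\theta\Bigr)\,d\theta
    \le m\int_0^1\ln\frac{k+1+R}{\theta}\,d\theta=m\ln\bigl(e(k+1+R)\bigr).
\]
By~\eqref{eq:phi} and $R=r+k$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction}, it suffices to prove~\eqref{eq:amortized}. For $k$-orientable graphs, this is Lemma~\ref{lem:sparse}. For $(r,k)$-graphs, write
\[
    \ln\frac{\sigma^\arr(x)}{\sigma^\dep(x)}=\ln\frac{f^\arr(x)}{f^\dep(x)}+\ln\frac{n^\dep(x)}{n^\arr(x)}.
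\]
The stays of a single type form a history of their own, whose counts are $f^\arr$ and $f^\dep$. We apply Lemma~\ref{lem:growth} to each of these histories for the first term, and to the whole history for the second term. Each term sums to at most $|X|\ln(e(r+2k+1))$.
\end{proof}

An initial profile can be found by bipartite matching, and an improving move by trying all players and nodes. This yields an algorithm.

\begin{corollary}\label{cor:algorithm}
In the setting of Theorem~\ref{thm:main}, a $(1+\varepsilon)\beta$-PNE can be computed in time polynomial in $|V|$ and $1/\varepsilon$.
\end{corollary}

\section{Matching Lower Bounds}\label{sec:lower}

We write $2G$ for the disjoint union of two copies of $G$.

\begin{theorem}\label{thm:lower}
The following bounds hold, even if every node is feasible for every player.
\begin{enumerate}
\item[(a)] For every $k\ge1$, there is a $k$-orientable graph $G$ with $\alpha^*(G)\ge(k+1)/2$.
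\item[(b)] If $G$ has an induced bipartite subgraph of minimum degree at least $d$, then $\alpha^*(2G)\ge\sqrt d/28$.
\item[(c)] For every $r\ge13$, there is a graph $G$ with local independence at most $r$ and $\alpha^*(G)\ge(r-8)^2/192$.
\end{enumerate}
\end{theorem}

All three constructions use two copies of a graph. Some \emph{stationary} players are placed identically in both copies and never move. The \emph{mobile} players start in the first copy. One by one, in a fixed order, they jump to the corresponding nodes of the second copy. Then they return in the same order. By symmetry, if every jump of the first round multiplies the share by at least $\gamma$, we obtain a cycle that proves $\alpha^*\ge\gamma$.

\subsection{Dense Bipartite Subgraphs}

\begin{lemma}\label{lem:gadget}
Let $m\ge1$, and let $C$, $L$, and $P$ be disjoint node sets of $G$ such that $C\ne\emptyset$ and both $C$ and $L\cup P$ are independent. Suppose that
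\begin{enumerate}
\item[(1)] every node of $L$ has at least $m$ neighbors in $C$,
\item[(2)] $L$ is partitioned into sets $L_c$ for $c\in C$, where $L_c$ consists of $m$ neighbors of $c$, and
\item[(3)] every node of $C$ has at least as many neighbors in $P$ as in $L$.
\end{enumerate}
Then $\alpha^*(2G)\ge(m+1)/2$.
\end{lemma}
\begin{proof}
For each $c\in C$, we place mobile players of a new type on $\{c\}\cup L_c$. Stationary players of one further type occupy $P$, and all other nodes are empty. The players on $L$ jump first. Such a player leaves a share of at most $2/(m+1)$ and obtains the share $1$.

Next, consider the player on a node $c\in C$ with $p$ neighbors in $P$. It leaves the share $1/(1+p)$. By (2) and (3), it obtains a share of at least $(1+m)/(1+2p)$. In both cases, the factor is at least $(m+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take the complete bipartite graph $K_{k,2k^2}$. Orienting all edges towards the small side shows that it is $k$-orientable. Let $C$ be the small side, split the large side evenly into $L$ and $P$, and apply Lemma~\ref{lem:gadget} with $m=k$.
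\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let the bipartite subgraph have sides $U$ and $W$ with $|U|\ge|W|$. Neighbors and degrees refer to this subgraph. Let $m=\lfloor\sqrt d/14\rfloor$. If $m=0$, there is nothing to prove, so assume $m\ge1$. Since $(m+1)/2>\sqrt d/28$, it suffices to find the sets of Lemma~\ref{lem:gadget}.

Mark each node of $U$ independently with probability $1/8$, and let $P$ be the set of unmarked nodes of $U$. Call a node of $W$ \emph{good} if at most half of its neighbors are marked. Put each good node into a set $C_0$ independently with probability $4m/d$. Let $L_0$ be the set of marked nodes with at least $m$ neighbors in $C_0$.

Fix $u\in U$ and condition on $u$ being marked. A neighbor $w$ of $u$ has $1+(\deg w-1)/8\le(\deg w)/4$ marked neighbors in expectation. By Markov's inequality, $w$ is good with probability at least $1/2$. So the expected fraction of good neighbors of $u$ is at least $1/2$, and this fraction is at least $1/4$ with probability at least $1/3$. In that case, the number of neighbors of $u$ in $C_0$ is binomial with mean at least $m$. It is then at least $m$ with probability at least $1/2$, because a binomial distribution has a median that is at least its mean rounded down~\cite{KaasB1980}. Altogether, $\Pr[u\in L_0]\ge1/48$. Hence,
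\[
    \mathbb E\bigl[\,|L_0|-m|C_0|\,\bigr]\ge\frac{|U|}{48}-\frac{4m^2}{d}\,|W|\ge\frac{|U|}{48}-\frac{|W|}{49}>0,
\]
and we fix an outcome with $|L_0|>m|C_0|$.

The next step is the argument of the expansion lemma (see~\cite{Cygan2015}). Among all pairs $L_1\subseteq L_0$ and $C\subseteq C_0$ such that $|L_1|>m|C|$ and every node of $L_1$ has at least $m$ neighbors in $C$, choose one with $|C|$ minimal. Then $C\ne\emptyset$. Every $C'\subseteq C$ has at least $m|C'|$ neighbors in $L_1$, since otherwise deleting $C'$ and these neighbors would give a smaller pair. By Hall's theorem, there are disjoint sets $L_c\subseteq L_1$, each consisting of $m$ neighbors of $c\in C$. Let $L$ be their union. Conditions (1) and (2) hold by construction, and (3) holds because the nodes of $C$ are good.
\end{proof}

Kwan \emph{et al.}~\cite{KwanLST2020} proved that for every $s$ there is $c_s>0$ such that every $K_s$-free graph of sufficiently large minimum degree $d$ has an induced bipartite subgraph of minimum degree at least $c_s\log d/\log\log d$. Together with our bounds, this gives a dichotomy.

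\begin{corollary}\label{cor:dichotomy}
Every bipartite graph $G$ of degeneracy $d$ satisfies $\sqrt d/28\le\alpha^*(2G)\le3d+1$. If a graph class has bounded clique number and is closed under disjoint union, then $\alpha^*$ is bounded on it if and only if its degeneracy is bounded.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. A graph of degeneracy $d$ has an induced subgraph of minimum degree $d$. If the graph is bipartite, we apply Theorem~\ref{thm:lower}(b) to this subgraph directly. Otherwise, we first apply the theorem of Kwan \emph{et al.}
\end{proof}

\subsection{The Quadratic Bound}

Our upper bound for local independence $r$ loses a factor of order $r$ in the numerator and another one in the denominator. We now show that both losses can occur in the same move. The construction superimposes two hierarchies of cliques. Along the first, the same-type cliques shrink from level to level. Along the second, the mixed cliques grow.

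\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $p=\lfloor(r-5)/4\rfloor\ge2$. For $0\le j\le p$, set
\[
    a_j=p^{\,p-j}\qquad\text{and}\qquad b_j=Bp^{\,j},\qquad\text{where }\ B=(p+2)a_0 .
\]
We write $x\sim_a x'$ if $\lfloor x/a\rfloor=\lfloor x'/a\rfloor$.

\paragraph{The graph.}
The \emph{main} nodes are the triples $(j,x,y)$ of integers with $0\le j\le p$, $0\le x<a_0$, and $0\le y<b_p$. We call $j$ the \emph{level}. The node $(j,x,y)$ holds a mobile player of type $y$. Two distinct main nodes $(j,x,y)$ and $(j',x',y')$ with $j\le j'$ are adjacent in the following cases:
\begin{enumerate}
\item[(F1)] $y=y'$, $\ j'\in\{j,j+1\}$, and $x\sim_{a_j}x'$;
\item[(F2)] $y=y'$, $\ j<j'=p$, and $x\sim_{p}x'$;
\item[(S1)] $x=x'$, $\ y\ne y'$, $\ j'\in\{j,j+1\}$, and $y\sim_{b_{j'}}y'$;
\item[(S2)] $x=x'$, $\ y\ne y'$, $\ 0=j<j'$, and $y\sim_{b_1}y'$.
\end{enumerate}
Each node of level $0$ is completely joined to a private clique of $a_0$ stationary players of its own type. Each node of level $p$ is completely joined to a private clique of $b_p$ stationary players of one new type. As before, $G$ consists of two copies of this graph.

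\paragraph{Local independence.}
Within level $j$, fixing $y$ and the $\sim_{a_j}$-class of $x$ gives a clique. So does fixing $x$ and the $\sim_{b_j}$-class of $y$. The (F1)-neighbors of a node of level $j$ lie in one such clique of level $j-1$, one of level $j$, and $p$ of level $j+1$. Its (F2)-neighbors are $p$ single nodes if $j<p$, and they lie in one clique on each of the $p$ lower levels if $j=p$. This makes at most $2p+2$ cliques.

Symmetrically, the (S1)- and (S2)-neighbors lie in at most $2p+2$ cliques. There is at most one private clique, and the neighborhood of a private node is itself a clique. So the local independence is at most $4p+5\le r$.

\paragraph{The moves.}
The mobile players jump in order of increasing level. When a player of level $j$ jumps, the old copy contains all higher levels and no lower level, and the new copy contains all lower levels and no higher level. Let $f,n$ be the player's counts before the jump and $f',n'$ its counts after the jump. In either copy, it sees at most $(p+1)a_0+a_0=B$ players of its own type.

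If $0<j<p$, then
\begin{align*}
    f'&\ge a_{j-1}=pa_j, & f&\le 2a_j+p\le3a_j,\\
    n'&\le B+2b_j+b_1\le4b_j, & n&\ge b_{j+1}=pb_j .
\end{align*}
Here, the terms $2a_j$ and $2b_j$ account for the player's own level and the one adjacent level that is present, and the terms $p$ and $b_1$ account for (F2) and (S2). So the share is multiplied by at least $p^2/12$.

If $j=0$, the private clique keeps the numerator stable, and (S2) provides the gain:
\begin{align*}
    f'&\ge a_0, & a_0\le f&\le 3a_0+p\le4a_0,\\
    n'&\le B+b_0=2B, & n&\ge f+p(b_1-1)\ge p^2B .
\end{align*}
So the factor is at least $p^2/8$.

If $j=p$, the private clique keeps the denominator stable, and (F2) provides the gain:
\begin{align*}
    f'&\ge p^2, & f&=1,\\
    n'&\le B+3b_p+b_1\le5b_p, & n&\ge b_p .
\end{align*}
So the factor is at least $p^2/5$.

Every jump thus multiplies the share by at least $p^2/12$. As $p\ge(r-8)/4$, the claim follows.
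\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Jump Schelling Games}

A graph is $k$-orientable if and only if each of its subgraphs has at most $k$ times as many edges as nodes~\cite{Hakimi1965}. So forests are $1$-orientable and planar graphs are $3$-orientable.

Now let the nodes be points, with two points adjacent if their distance is at most some fixed radius. In the Euclidean plane, this is a unit disk graph, whose local independence is at most $5$. For the maximum norm in the plane, the four quadrants of a neighborhood are cliques, so the local independence is at most $4$. This includes grids with square neighborhoods of any radius. For an arbitrary norm on $\mathbb R^D$, a volume argument gives the bound $3^D$. Theorem~\ref{thm:main} therefore yields the following.

\begin{corollary}\label{cor:classes}
Every homophilic or heterophilic game has a $\beta$-PNE, and $\beta$-improving moves reach one from every profile, where $\beta=4$ on forests, $\beta=10$ on planar graphs, $\beta=25e^2$ on grids with square neighborhoods, $\beta=36e^2$ on unit disk graphs, and $\beta=e^2(3^D+1)^2$ on unit ball graphs of any norm on $\mathbb R^D$.
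\end{corollary}

Stubborn players~\cite{AgarwalEGISV2021} are the case $|A_i|=1$. Tolerance thresholds are covered as well, even if they differ between players. Indeed, a move that multiplies $\min\{\sigma_i,\tau_i\}$ by more than $\beta$ also multiplies $\sigma_i$ by more than $\beta$.

If players do not count themselves, the utility is $(f_i-1)/(n_i-1)$, or $0$ for an isolated player. This is never more than $\sigma_i$, and it is at least $\sigma_i/2$ whenever $f_i\ge2$. So in a homophilic $\beta$-PNE, no player with at least one same-type neighbor can improve this utility by a factor of more than $2\beta$. For players without a same-type neighbor, this utility is $0$, and we make no multiplicative claim.

\subsection{Fractional Hedonic Games with Restricted Locations}

So far, the neighborhoods overlapped while the types formed a partition. The same argument handles the opposite situation. Let the players be the nodes of a \emph{friendship graph} $H$. Each player selects an action from its own set, and any number of players may select the same action. The share of a player is the fraction of the players on its action that lie in its closed neighborhood in $H$. This is a simple symmetric fractional hedonic game~\cite{AzizBBHOP2019} in which players also value themselves, with location restrictions as in~\cite{KrogmannLS2025}. If $H$ is a disjoint union of cliques, it is again the model of~\cite{Alimi2026}.

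\begin{theorem}\label{thm:fhg}
Suppose that $H$ is an $(r,k)$-graph, and that all players maximize their share or all maximize its inverse. Then statements (i) and (ii) of Theorem~\ref{thm:main} hold with $\beta=e(r+2k+1)$.
\end{theorem}
\begin{proof}
Split a sequence of moves into stays as in Lemma~\ref{lem:reduction}. The stays at one action form a history on $H$, in which a stay of player $i$ occupies the node $i$. The numerators of the shares are the counts of this history, so Lemma~\ref{lem:growth} applies to them. The denominators are the counts of the same history on the complete graph, and their logarithms cancel by Remark~\ref{rem:entropy}. Summing over the actions gives~\eqref{eq:amortized}. The rest of the proof of Lemma~\ref{lem:reduction} is unchanged, since the shares lie in $[1/n,1]$.
\end{proof}

\section{Conclusion}

The cancellation behind the entropy potential is exact on cliques, and it holds up to a constant per move on sparse and on geometric graphs. For players who count themselves, this gives fast convergence of jump Schelling dynamics to constant-factor equilibria. The worst-case convergence threshold is $\Theta(k)$ on $k$-orientable graphs and $\Theta(r^2)$ on graphs of local independence $r$.

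Three questions remain open. First, our lower bounds concern the dynamics, so constant-factor equilibria might exist on graphs where the dynamics cycle. Second, our dichotomy needs a bounded clique number, and we do not know a characterization for all graph classes. Third, the constants for geometric graphs are large, and it would be interesting to find their true values, in particular for two types.

\end{document}
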